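# The Minimax Price of Interim Analyses in Pairwise Sobolev Covariate Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much precision a covariate-balancing design must give up when the Horvitz–Thompson estimator is computed at several prespecified sample sizes. Covariates are independent and uniform on $[0,1]^d$, and all are observed before assignment. The prognostic function is a centered sum of main and pair effects with a pooled Sobolev budget of smoothness $0<s\le1$. For a single analysis of $\tau$ units, the minimax scaled excess variance is known to have order $\min\{1,(B/\tau)^s\}$, where $B=\binom d2$.

For every schedule of analyses we find, up to absolute constants, the smallest factor within which one design can meet this rate at all of them. At $s=1$ the factor is one plus the largest Shannon entropy of the gaps in a window of the schedule, truncated at resolution $B$. Thus $K$ equally spaced analyses, at least $B$ units apart, cost a factor of order $1+\log K$. Cantor-type schedules with $n^{1-\epsilon}$ analyses of $n$ units cost a constant depending only on $\epsilon$. If an analysis follows every unit in the second half of the sample and $n/B$ is large, not knowing $s$ costs a further factor of order $\log\log(n/B)$. For general schedules the attaining design is shown to exist, but no efficient or sequential implementation is claimed.

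## 1 Introduction

This paper gives a finite-sample formula for the cost of keeping an experiment balanced at its interim analyses. The starting point is a recent manuscript, cited here as [S], on pooled pairwise Sobolev classes under uniform covariates. It proves that the minimax scaled excess variance with $n$ units has order
$$\rho_s(n)=\min\{1,(B/n)^s\},\qquad B=\tbinom d2,\quad 0<s\le 1 .$$
The rate has no logarithmic factor, even at $s=1$, and one design attains it for all $s$ with uniform constants.

The design in [S] balances many features while many units remain unassigned, and releases features as the units run out. This strategy is tied to one sample size. Suppose instead that the units are treated in a fixed order, as in a phased rollout after a baseline survey, and that the estimator is computed after $\tau_1<\dots<\tau_K=n$ units. We call these sample sizes *looks*. For which schedules of looks does the log-free rate survive, and what is lost for the others?

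The *price* of a schedule is the smallest factor $p$ such that one design has worst-case scaled excess variance at most $p\,\rho_s(\tau_k)$ at every look. As in [S], the design sees all covariates in advance. Put $\tau_0=0$ and $g_k=\tau_k-\tau_{k-1}$. At $s=1$, Theorem 1 states that the price is comparable to
$$1+\max_{0\le i<j\le K}\ \sum_{k=i+1}^{j}\frac{g_k}{\tau_j-\tau_i}\,\log_+\frac{\tau_j-\tau_i}{\max\{g_k,B\}} .\tag{1}$$
For $s<1$ the same holds with a discounted logarithm. The comparison constants do not depend on $d$, $s$ or the schedule.

The position of the looks therefore matters more than their number. Equal spacing is the most expensive arrangement, up to constants. For fixed $d$ and $s=1$, the price stays bounded exactly when the schedule is *porous*, meaning that every window contains a gap comparable to its length. A porous schedule can have $n^{0.99}$ looks.

Independence of smoothness can also fail. With a look after every unit in the second half of the sample, the best design that is not told $s$ loses a further factor of order $\log\log(n/B)$ (Theorem 3).

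Both results follow from a counting criterion for bounded orthonormal features under any covariate law (Theorem 2). Holding a feature's squared imbalance at level $u$ imposes one constraint for each stretch of $u$ units between looks. Up to constants, no window can carry more constraints than it has units. This condition is also sufficient when the $h$th smallest tolerance is at least $h$.

Sections 2–6 cover related work, the setting, the results, the assignment procedure and limitations. The appendices contain the proofs.

## 2 Related work

The closest work is [S], which supplies the model, the single-look rate and the spectral description of the class. The criterion is due to Cytrynbaum [2026], following Kallus [2018]. Cytrynbaum obtains the pairwise upper bound up to a logarithm with the Gram–Schmidt Walk design of Harshaw et al. [2024]. These results concern one analysis.

Existing methods give two upper bounds on the price at $s=1$. Restarting the design of [S] in each gap gives $O(K)$. The online algorithms of Kulkarni et al. [2024] and Aden-Ali [2026] control every prefix and give $O(1+\log_+(n/B))$; see Section 6.1. Formula (1) replaces the first bound by at most $O(1+\log K)$, and it can be bounded when both diverge. We know of no earlier lower bound on the price that grows with the schedule.

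Sequential balancing goes back at least to Efron [1971], and Tao and Zhang [2026] study sequential procedures with a diverging number of covariates. Tomo and Tamano [2026] prove lower bounds, valid for all designs, on the accidental bias caused by interim balance of the group sizes. Their criterion concerns the constant feature, averaged over all times. Here many features compete for the same signs, and the set of times is arbitrary.

Our converse treats time as an extra coordinate and tests against an orthogonal system, as in Roth [1954]. Its probabilistic step extends [S, Lemma 7] to vectors that are not identically distributed, by the same decoupling argument. In numerical integration, Owen [2016] shows that equal-weight rules converging at a power faster than $1/n$ can be extended only along geometrically growing sample sizes. The case $s=1$ corresponds to the boundary rate $1/n$, where far denser schedules turn out to be possible.

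The sum in (1) is a localized form of the entropy of Carleson [1952]. The relation between porosity and Carleson packing conditions is known in harmonic analysis; see Vasin [2026]. Lemma 3 uses a standard argument of John–Nirenberg type [John and Nirenberg, 1961].

The design passes each unit's rounding error to later units, an idea from noise-shaping quantization [Daubechies and DeVore, 2003]. Its last step rests on the solution of the Komlós problem by Guo et al. [2026]. Lemmas 1 and 2 are a short modification of the splitting proof of Karingula and Lovett [2026], with the cosine-squared density of Smirnov and Vershynin [2026]. We use them as tools and include their proofs.

## 3 Setup and assumptions

Throughout, $d\ge2$, $0<s\le1$, $B=\binom d2$, $\theta=(1-s)/s$ and $\bar h=\max\{h,B\}$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes comparison up to such constants. We read $1/0$ as $+\infty$ and put $\log_+x=\max\{\log x,0\}$.

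### 3.1 Sampling and regularity

**Assumption 1 (Uniform covariates).** The covariates $X_1,\dots,X_n$ are independent and uniform on $[0,1]^d$. The order of the units is fixed before sampling.

**Definition 1 (Pooled Sobolev class, from [S]).** The class $\mathcal H_{d,s}$ consists of the functions
$$m(x)=\sum_j m^{j}(x_j)+\sum_{j<k}m^{jk}(x_j,x_k)$$
whose components integrate to zero in each argument and have squared norms summing to at most one. The squared norm of a component on $[0,1]^p$ is the infimum of $\int(1+\|\omega\|^2/p)^s|\widehat G(\omega)|^2\,d\omega$ over its extensions $G\in L^1\cap L^2(\mathbb R^p)$. The Fourier transform is unitary.

### 3.2 Schedules and loss

A *design* $\sigma$ is a measurable probability kernel from $X=(X_1,\dots,X_n)$ to signs $Z\in\{-1,1\}^n$ with $\mathbb E[Z\mid X]=0$. It uses no outcomes. Put
$$S_\tau(f)=\sum_{i\le\tau}Z_if(X_i),\qquad \mathcal L_\tau(\sigma,m)=\frac4\tau\,\mathbb E\,S_\tau(m)^2 .$$

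The first $\tau$ signs form a design for the first $\tau$ units, with later covariates acting as auxiliary randomness. Suppose the units are i.i.d., with square-integrable potential outcomes whose midpoint has conditional mean $m$. Then $\mathcal L_\tau(\sigma,m)$ equals $\tau$ times the variance of the Horvitz–Thompson estimator on these units, minus the efficiency bound [Cytrynbaum, 2026, Proposition 2.3].

A *schedule* is a set $T=\{\tau_1<\dots<\tau_K=n\}$ of positive integers, with $\tau_0=0$ and gaps $g_k=\tau_k-\tau_{k-1}$. A *window* is an interval $[a,b]$ with $a<b$ in $T\cup\{0\}$.

**Definition 2 (Price).** For $n\ge2$,
$$\Pi_s(\sigma,T)=\max_{\tau\in T}\ \sup_{m\in\mathcal H_{d,s}}\frac{\mathcal L_\tau(\sigma,m)}{\rho_s(\tau)},\qquad \Pi_s^*(T)=\inf_\sigma\Pi_s(\sigma,T).$$

By [S, Theorem 2], every design has $\sup_m\mathcal L_n(\sigma,m)\ge c\rho_s(n)$. Hence $\Pi^*_s(T)\ge c$.

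**Definition 3 (Schedule entropy).** For a window $[a,b]$ of length $\ell=b-a$, let
$$\Lambda_s(a,b)=\sum_{k:\,a<\tau_k\le b}\frac{g_k}{\ell}\int_{\max\{g_k,B\}}^{\ell}\Big(\frac ub\Big)^{\theta}\frac{du}{u},$$
where an integral is zero if its lower limit exceeds its upper limit. Let $\Lambda_s(T)$ be the maximum over windows.

At $s=1$, the quantity $1+\Lambda_s(T)$ is (1).

### 3.3 Spectral features

The proofs use the class through the following consequence of [S]. Put $\kappa=48+32\pi^2$.

**Proposition 1 (Cosine coordinates).** There are orthonormal sequences $(\phi_h)$ and $(\psi_h)$ in $L^2([0,1]^d)$, not depending on $s$, with these properties.

(a) Each $|\phi_h|\le2$. Every $m\in\mathcal H_{d,s}$ equals $\sum_hm_h\phi_h$ with $\sum_h(\bar h/B)^sm_h^2\le1$.

(b) Each function $(B/\bar h)^{s/2}\psi_h/(2\sqrt\kappa)$ belongs to $\mathcal H_{d,s}$.

## 4 Main results

### 4.1 The entropy formula

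**Theorem 1 (Price of a schedule).** Under Assumption 1, for every $d\ge2$, $0<s\le1$ and schedule $T$ with last look $n\ge2$,
$$c\,\{1+\Lambda_s(T)\}\le\Pi^*_s(T)\le C\,\{1+\Lambda_s(T)\}.$$
The attaining design depends on $T$, $s$ and the full covariate sample.

Define the *porosity* $\gamma(T)$ as the minimum, over windows, of the largest gap in the window divided by the window's length.

**Corollary 1 (Particular schedules).** The following hold in the setting of Theorem 1.

(a) Every schedule with $K$ looks satisfies
$$\Pi_s^*(T)\le C\min\Big\{\frac1{1-s},\ 1+\log K,\ 1+\log_+\frac nB\Big\}.$$
If all gaps are equal, the reverse inequality holds with $c$ in place of $C$.

(b) At $s=1$,
$$c\,\Big\{1+\log_+\frac1{B\gamma(T)}\Big\}\le\Pi_1^*(T)\le \frac C{\gamma(T)}.$$
For fixed $d$, a family of schedules thus has bounded price at $s=1$ if and only if its porosity is bounded away from zero.

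(c) For integers $q\ge3$ and $k\ge2$, let $T$ consist of the positive integers below $q^k$ whose base-$q$ expansion omits the digit $q-1$. This schedule has $(q-1)^k-1$ looks, and $\Pi^*_s(T)\le Cq^2$ for all $k$, $d$ and $s$.

By (a), the price is bounded over all schedules for each fixed $s<1$. It becomes unbounded at the endpoint $s=1$.

### 4.2 Attainable tolerances

For a window $[a,b]$, let $N_{a,b}(u)$ be the largest number of disjoint intervals $(a',b']$ of length at least $u$ with endpoints in $(T\cup\{0\})\cap[a,b]$. This function is nonincreasing, and $N_{a,b}(u)\le(b-a)/u$. The *congestion* of tolerances $u_1,\dots,u_H$ is
$$\Gamma(T,u)=\max_{[a,b]}\frac1{b-a}\sum_{h=1}^HN_{a,b}(u_h).$$

**Theorem 2 (Counting criterion).** Let $T$ be any schedule, and let the covariates be i.i.d. with an arbitrary law $\mu$. Let $\phi_1,\dots,\phi_H$ be any orthonormal functions in $L^2(\mu)$, and let $0<u_1\le\dots\le u_H$.

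(a) Suppose a design satisfies $\mathbb ES_\tau(\phi_h)^2\le u_h/8$ for all $h$ and all looks $\tau$ in a window $[a,b]$. Then
$$\sum_hN_{a,b}(u_h)\le1100\,(b-a).$$

(b) Suppose $|\phi_h|\le2$ and $u_h\ge h$ for all $h$, and $\Gamma(T,u)\le1$. Then some design satisfies, for every $\tau\in T$ and $f\in L^2(\mu)$,
$$\mathbb ES_\tau(f)^2\le C\,\mathcal Q_\tau(f),\qquad \mathcal Q_\tau(f):=\sum_h\min\{u_h,\tau\}\langle f,\phi_h\rangle^2+\tau\|f^\perp\|^2.$$
Here $f^\perp$ is the component of $f$ orthogonal to the features.

For one look, $u_h=h$ has congestion at most one. This gives the profile $\min\{h,n\}$ of [S, Lemma 5], on average over the covariates. With a look after every unit, the criterion becomes summability of $1/u_h$ over the tolerances below $n$. The profile $u_h=h$ misses that condition by a logarithm. Schedule entropy measures how much of this logarithm a given schedule incurs.

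### 4.3 The cost of unknown smoothness

**Theorem 3 (Adaptation).** Under Assumption 1, let $d\ge2$, $n_0\ge B$ and $T=\{n_0,n_0+1,\dots,2n_0\}$. Then
$$\inf_\sigma\ \sup_{0<s\le1}\frac{\Pi_s(\sigma,T)}{\Pi_s^*(T)}\asymp1+\log\log\frac{en_0}B .$$

For a single look the left side is bounded, by [S, Theorem 1].

## 5 A schedule-dependent assignment procedure

We describe the design of Theorem 2(b). Round the tolerances up to integers. This at most doubles them and leaves the congestion unchanged.

Each unit passes its rounding error in feature $h$ to a set of later units, which offset it. A short delay keeps the imbalance small at the next look, but requires large offsets. Where looks cluster at many scales, too many features need short delays at once. The procedure lengthens the delays there and sends the offsets to less crowded times.

Fix $\varepsilon=2^{-24}$ and $\lambda_j=(288/\varepsilon)^2\,16^j$. The sets $\mathcal C_j=\{i\ge1:i\equiv2^{j-1}\bmod 2^j\}$, $j\ge1$, partition the positive integers.

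**Algorithm 1 (Scheduled compensation).**

1. *Load.* For $t\in\mathbb Z$ put
$$\delta(t)=\operatorname{dist}(t,T),\qquad U_h=\{t:\delta(t)<u_h\},\qquad D_h(t)=\sum_{k\le h}\frac{\mathbf 1_{U_k}(t)}{u_k}.$$

2. *Weights.* For $j,t\ge1$ put
$$L_h^j(t)=\Big\lceil\max\big\{\delta(t)/2,\ \lambda_ju_h(1+D_h(t))^2\big\}\Big\rceil,$$
$$V_h^j(t)=\{k\in\mathbb Z:t<k\le t+L^j_h(t),\ D_h(k)\le32\}.$$
For $i\in\mathcal C_j$, let $w^j_h(t,i)$ be the fraction of $V_h^j(t)$ that lies in $(i-2^j,i]$. For other $i$, let it be zero.

3. *Candidates.* For each unit $t$ and each $j$, start with $\alpha_t=1$ and $\nu_t(f)=f(X_t)$. For $i=t+1,\dots,n$ define
$$q_i=\sum_{t\le k<i}\sum_hw_h^j(k,i)\,\nu_k(\phi_h)\,\phi_h,\qquad\alpha_i=-q_i(X_i),\qquad\nu_i(f)=\alpha_if(X_i)+\langle q_i,f\rangle .$$
Call the resulting coefficients $\alpha^{t,j}$.

4. *Selection.* Let $J(t)$ be the least $j$ with $\sum_{i>t}(\alpha^{t,j}_i)^2\le2^{-16}$. Put $A_{it}=\alpha_i^{t,J(t)}$ for $i>t$, and $A_{it}=0$ otherwise.

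5. *Rounding.* Draw $Z$ from a law on $\{-1,1\}^n$, invariant under $z\mapsto-z$, such that
$$\mathbb E[ZZ^{\mathsf T}\mid X]\preceq288^2\,(I+A)(I+A)^{\mathsf T}.\tag{2}$$

The sets in Step 2 are nonempty by Lemma 3. The index $J(t)$ is finite, because $\mathcal C_j$ contains no unit once $2^{j-1}>n$. The law in Step 5 exists by Lemma 2.

An offset placed at a random covariate has its own sampling error $\nu_i$, and Step 3 passes this error on in turn. The candidates use disjoint sets of later units. This lets Step 4 turn a bound in expectation into a bound for every sample.

## 6 Discussion and extensions

### 6.1 Sequential enrolment

The lower bounds apply in particular to designs that must assign each unit before seeing the next. For $s=1$ and $T=\{1,\dots,n\}$, such a design is optimal up to constants.

To see this, put $u_h=\bar h\,(1+\log_+(n/B))$ for $h\le n$, so that $\sum_h1/u_h\le1$. The vectors $5^{-1/2}\big(e_i,(\phi_h(X_i)/\sqrt{u_h})_{h\le n}\big)$ have norm at most one. Aden-Ali [2026, Theorem 1] signs any such sequence online so that each prefix sum is a sum of three standard Gaussian vectors. Its second-moment matrix is therefore at most $9I$. Multiply all signs by one independent fair sign.

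The resulting design has $\mathbb ES_\tau(f)^2\le45\tau\|f\|^2$ for all $f$, and $\mathbb ES_\tau(f)^2\le45\sum_hu_h\langle f,\phi_h\rangle^2$ on the span of $\phi_1,\dots,\phi_n$. By Proposition 1(a), its price is at most $C(1+\log_+(n/B))$. Corollary 1(a) shows that seeing all covariates in advance cannot improve this order.

### 6.2 Limitations and future work

For general schedules, Algorithm 1 uses future covariates, and we give no efficient implementation of Step 5. We do not know whether a sequential design attains (1). The constants are very large, so the results identify orders only. The loss is the variance at each planned look; estimation at a stopping time chosen from the outcomes is not treated. Theorems 1 and 3 keep the uniform covariates and the range $s\le1$ of [S].

# Appendices

## A Rounding with feedback

For a probability density $P$ and a vector $v$, write $\Delta(P,v)=\frac12\int|P(\cdot+v)-P|$. On $\mathbb R^p\times\{0,1\}^q$ we use Lebesgue times counting measure, and vectors in $\mathbb R^p$ are extended by zeros.

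**Lemma 1 (Splitting with offsets).** Let $P$ be a Borel probability density on $\mathbb R^p\times\{0,1\}^q$ with $\{P>0\}$ bounded. Let $v_1,\dots,v_n\in\mathbb R^p$ satisfy $\Delta(P,6v_t)\le1/6$. Let $o_t:\mathbb R^{t-1}\to[-\frac12,\frac12]$ be arbitrary functions. Then some $\eta\in\mathbb R^n$ satisfies $\eta_t-o_t(\eta_1,\dots,\eta_{t-1})\in\{-1,1\}$ for all $t$, and
$$\operatorname{mean}(P)+\sum_t\eta_tv_t\in\operatorname{conv}\{P>0\}.$$

*Proof.* We induct on $n$, for all $q$ at once. For $n=0$, the mean of a finite-dimensional law lies in the convex hull of any set of full measure.

For $n\ge1$, put $v=v_n$ and add one binary coordinate:
$$P'(x,0)=\tfrac12\max\{P(x+3v),P(x-3v)\},\qquad P'(x,1)=\tfrac12\min\{P(x+3v),P(x-3v)\}.$$
This is a density with mean $(\operatorname{mean}(P),\beta)$, where $\beta=(1-\Delta(P,6v))/2\ge5/12$. Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $\Delta(P',6v_t)\le\Delta(P,6v_t)$. The induction hypothesis gives $\eta_1,\dots,\eta_{n-1}$ and a finitely supported law on $\{P'>0\}$ with mean $(\operatorname{mean}(P)+\sum_{t<n}\eta_tv_t,\ \beta)$.

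Move each atom $(x,0)$ of this law to one of the points $x\pm3v$ at which $P>0$. For an atom $(x,1)$ both points qualify, so its mass can be divided between them freely. The atoms of the second kind have total mass $\beta$. The mean can therefore be displaced by $yv$ for every $y$ in a closed subinterval of $[-3,3]$ of length $6\beta\ge5/2$.

Let $o=o_n(\eta_1,\dots,\eta_{n-1})$. Removing $o\pm1$ from $[-3,3]$ leaves three non-closed intervals of length at most $5/2$. Hence one of $o\pm1$ is an available value of $y$. Take it as $\eta_n$. ∎

**Lemma 2 (Covariance bound).** Let $A$ be strictly lower triangular, with columns of Euclidean norm at most $2^{-8}$. There is a symmetric law on $\{-1,1\}^n$ satisfying (2). It can be chosen as a Borel function of $A$.

*Proof.* Fix a positive semidefinite $Q$ of trace one. Under the uniform law on $[-72,72]^n$, the form $x^{\mathsf T}Qx$ has mean $288^2/48$. Let $P_1$ be this law conditioned on $x^{\mathsf T}Qx\le288^2$. By Markov's inequality, conditioning moves the law by at most $1/48$ in total variation. Thus
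$$\Delta(P_1,6e_t)\le\tfrac6{144}+\tfrac2{48}=\tfrac1{12}.$$

Let $P_2=F^2$, where $F(y)=\prod_i\sqrt2\cos(\pi y_i)$ on $[-\frac12,\frac12]^n$ and $F=0$ elsewhere. The partial derivatives of $F$ are orthogonal in $L^2$, each with norm $\pi$. By Cauchy–Schwarz, $\Delta(P_2,w)\le\|F(\cdot+w)-F\|_2\le\pi\|w\|$. In particular $\Delta(P_2,6Ae_t)\le1/12$.

Apply Lemma 1 to $P_1\otimes P_2$ and $v_t=(e_t,Ae_t)$. Take for $o_t$ the number $-(A\eta)_t$ clipped to $[-\frac12,\frac12]$, which depends only on $\eta_1,\dots,\eta_{t-1}$. The density has mean zero, so convexity gives $\eta^{\mathsf T}Q\eta\le288^2$ and $\|A\eta\|_\infty\le\frac12$. The clipping is therefore inactive, and $z=(I+A)\eta$ is a sign vector.

Write $\eta(z)=(I+A)^{-1}z$. We have shown that $\min_z\eta(z)^{\mathsf T}Q\eta(z)\le288^2$ for every such $Q$. The minimax theorem gives a law on signs with $\mathbb E\,\eta(Z)\eta(Z)^{\mathsf T}\preceq288^2I$, which is (2). Symmetrizing the law preserves this bound. The set of symmetric laws satisfying (2) is nonempty and compact, and has closed graph in $A$. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. ∎

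## B Load and compensation bounds

This appendix assumes the hypotheses of Theorem 2(b), with integer tolerances. An interval means a set of consecutive integers.

**Lemma 3 (Moments of the load).** For every $h$ and every interval $I\subset\mathbb Z$ with $|I|\ge u_h$,
$$\sum_{t\in I}D_h(t)\le16|I|,\qquad\sum_{t\in I}(1+D_h(t))^3\le C|I|.$$

*Proof.* 1. *First moment.* If no look is at distance less than $u_h$ from $I$, then $D_h=0$ on $I$. Otherwise let $a\le b$ be the first and last such looks, so that $b-a\le3|I|$. Put $N_{a,b}=0$ if $a=b$.

For $k\le h$, a maximal $u_k$-separated subset of $T\cap[a,b]$ has at most $N_{a,b}(u_k)+1$ points. Every point of $I\cap U_k$ is at distance less than $2u_k$ from one of them. Hence $|I\cap U_k|\le4u_k(N_{a,b}(u_k)+1)$. Since $\Gamma\le1$ and $h\le u_h\le|I|$,
$$\sum_ID_h\le4(b-a)+4h\le16|I| .$$

2. *Higher moments.* Let $\Xi_p$ be the supremum of $|I|^{-1}\sum_ID_h^p$ over all $h$ and all $I$ with $|I|\ge u_h$. Telescoping gives
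$$D_h^p\le p\sum_{k\le h}u_k^{-1}\mathbf 1_{U_k}D_k^{p-1}.$$
Let $I'$ be $I$ extended by $2|I|$ points on each side. Let $O_k$ be the union of those sets $\{t:|t-\tau|<u_k\}$, $\tau\in T$, that meet $I$. Then $I\cap U_k\subset O_k\subset I'\cap U_k$. Also $O_k$ is a disjoint union of intervals with at least $u_k$ points each, so $\sum_{I\cap U_k}D_k^{p-1}\le\Xi_{p-1}|I'\cap U_k|$. Consequently
$$\sum_ID_h^p\le p\,\Xi_{p-1}\sum_{I'}D_h\le80p\,\Xi_{p-1}|I|.$$
Use this for $p=2$ and $p=3$. ∎

By Markov's inequality, Lemma 3 gives $|V^j_h(t)|\ge L^j_h(t)/2$. In the next two lemmas $j$ is fixed and omitted from superscripts. Put
$$M(t,i)=\sum_hw_h(t,i)^2,\qquad W_h(t,\tau)=\sum_{i\le\tau}w_h(t,i)\in[0,1].$$

**Lemma 4 (Weights).** All row and column sums of $M$ are at most $\varepsilon$. For every $\tau\in T$ and every $h$,
$$\#\{1\le t\le\tau:W_h(t,\tau)<1\}\le C\,16^ju_h .$$

*Proof.* Write $\lambda=\lambda_j$. Let $\tilde w_h(t,\cdot)$ be the uniform distribution on $V_h(t)$, and put $\tilde M(t,k)=\sum_h\tilde w_h(t,k)^2$. Since $u_h\ge h$, every $r\ge0$ satisfies
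$$\sum_{h:\,u_h\le r}\frac1{\max\{\lambda u_h,r/3\}}\le\sum_{h\le r}\sqrt{\frac3{\lambda hr}}\le\frac4{\sqrt\lambda}.\tag{3}$$

1. *Rows.* Row $t$ of $\tilde M$ sums to at most $\sum_h2/L_h(t)$. By (3), the indices with $u_h\le\delta(t)$ contribute at most $8/\sqrt\lambda$. For the others, $1/u_h=D_h(t)-D_{h-1}(t)$. They contribute at most $(2/\lambda)\int_0^\infty(1+x)^{-2}dx=2/\lambda$.

2. *Columns.* Fix $k$ and put $y_h=\max\{\lambda u_h,\delta(k)/3\}$. If $k\in V_h(t)$, then $D_h(k)\le32$ and $\delta(k)\le\delta(t)+L_h(t)\le3L_h(t)$. Hence $L_h(t)\ge\max\{k-t,y_h\}$, and
$$\sum_t\tilde w_h(t,k)^2\le\mathbf 1\{D_h(k)\le32\}\sum_{x\ge1}\frac4{\max\{x,y_h\}^2}\le\mathbf 1\{D_h(k)\le32\}\frac8{y_h}.$$
By (3), the indices with $u_h\le\delta(k)$ contribute at most $32/\sqrt\lambda$. Over the other indices with $D_h(k)\le32$, the numbers $1/u_h$ sum to at most $32$. These contribute at most $256/\lambda$.

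3. *Transfer to $M$.* All row and column sums of $\tilde M$ are thus at most $288/\sqrt\lambda=4^{-j}\varepsilon$. By Cauchy–Schwarz,
$$w_h(t,i)^2\le2^j\sum_{i-2^j<k\le i}\tilde w_h(t,k)^2.$$
Passing from $\tilde M$ to $M$ therefore multiplies the largest row sum and the largest column sum by at most $4^j$.

4. *Delays.* Suppose $W_h(t,\tau)<1$, and put $x=\tau-t$. Then $x\ge\delta(t)$, because $\tau$ is a look. The weights $w_h(t,\cdot)$ sum to one and vanish beyond $t+L_h(t)+2^j-1$. Hence
$$x<x/2+\lambda u_h(1+D_h(t))^2+2^j .$$
With $y=4\lambda u_h$, this implies $x<y(1+D_h(t))^2$.

At most $y$ values of $x$ are below $y$. In the range $2^py\le x<2^{p+1}y$, the condition forces $(1+D_h(t))^3>2^{3p/2}$. By Lemma 3, this occurs at most $C2^{-p/2}y$ times. Sum over $p\ge0$. ∎

**Lemma 5 (Candidates).** For every unit $t$,
$$\mathbb E\Big[\sum_{i>t}(\alpha_i^t)^2\,\Big|\,X_t\Big]\le8\varepsilon .$$
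For every $\tau\in T$ and $f\in L^2(\mu)$,
$$\sum_{t\le\tau}\mathbb E\Big(\sum_{t\le i\le\tau}\alpha_i^tf(X_i)\Big)^2\le C\,16^j\mathcal Q_\tau(f).$$

*Proof.* Restrict $M$ to $\{1,\dots,n\}^2$ and put $R=\sum_{p\ge0}(4M)^p$. Then $R(t,t)=1$, and $R(t,i)=4\sum_{t\le k<i}R(t,k)M(k,i)$ for $i>t$. By Lemma 4, the row and column sums of $R-I$ are at most $8\varepsilon$.

Fix $t$. For $i>t$, the function $q_i$ depends only on $X_t,\dots,X_{i-1}$. Given these variables, $\nu_i(f)$ has mean zero and second moment at most $\int q_i^2f^2\,d\mu$. Terms $\nu_k(f)$ and $\nu_i(f')$ with $k\ne i$ are therefore orthogonal, also conditionally on $X_t$.

1. *Size.* Put $\beta_i=\mathbb E[\alpha_i^2\mid X_t]$, so that $\beta_t=1$. Since $|\phi_h|\le2$, we have $\mathbb E[\nu_k(\phi_h)^2\mid X_t]\le4\beta_k$ for $k\ge t$. For $i>t$, orthogonality gives
$$\beta_i=\mathbb E[\|q_i\|^2\mid X_t]\le4\sum_{t\le k<i}\beta_kM(k,i).$$
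Hence $\beta_i\le R(t,i)$, which proves the first claim.

2. *Sampling errors.* We show by induction that $\mathbb E\nu_i(f)^2\le R(t,i)\|f\|^2$ for all $f$. The case $i=t$ is immediate. For $i>t$ and a fixed point $x$,
$$q_i(x)=\sum_{t\le k<i}\nu_k\Big(\sum_hw_h(k,i)\phi_h(x)\phi_h\Big).$$
The argument of $\nu_k$ has squared norm at most $4M(k,i)$. Orthogonality and the induction hypothesis give $\mathbb Eq_i(x)^2\le R(t,i)$. Integrating against $f^2\,d\mu$ completes the induction.

3. *Residual at a look.* Put $f_k=f-\sum_hW_h(k,\tau)\langle f,\phi_h\rangle\phi_h$. The definitions of $\nu_i$ and $q_i$ give
$$\sum_{t\le i\le\tau}\alpha_if(X_i)=\sum_{t\le k\le\tau}\nu_k(f)-\sum_{t<i\le\tau}\langle q_i,f\rangle=\sum_{t\le k\le\tau}\nu_k(f_k).$$
Its second moment is at most $\sum_{k\le\tau}R(t,k)\|f_k\|^2$. The column sums of $R$ are at most two, so the sum over $t$ is at most
$$2\sum_{k\le\tau}\|f_k\|^2=2\tau\|f^\perp\|^2+2\sum_h\langle f,\phi_h\rangle^2\sum_{k\le\tau}(1-W_h(k,\tau))^2.$$
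By Lemma 4, the innermost sum is at most $\min\{\tau,C16^ju_h\}$. ∎

## C A signing converse

**Lemma 6.** Let $v_1,\dots,v_\ell$ be independent random vectors in $\mathbb R^r$ with $\sum_i\mathbb Ev_iv_i^{\mathsf T}=I_r$. Then
$$\mathbb E\min_{z\in\{-1,1\}^\ell}\Big\|\sum_iz_iv_i\Big\|^2\ge r-4\ell-16\sqrt{\ell r}.$$

*Proof.* By Cauchy–Schwarz, every fixed $y$ satisfies
$$\sum_i\mathbb E|\langle v_i,y\rangle|\le\sqrt\ell\,\|y\|.\tag{4}$$
For an index set $J$, put $G_J=\sum_{i\in J}\xi_iv_i$ with independent fair signs $\xi_i$. Then $\mathbb E\|G_J\|\le\sqrt r$.

The contraction inequality [Boucheron et al., 2013, Theorem 11.6] states that $\mathbb E\sup_x\sum_i\xi_i|x_i|\le\mathbb E\sup_x\sum_i\xi_ix_i$ for $x$ ranging over a bounded set. Together with symmetrization and (4), it gives, for any bounded deterministic set $Y$,
$$\mathbb E\sup_{y\in Y}\sum_{i\in J}|\langle v_i,y\rangle|\le\sqrt\ell\,\sup_{y\in Y}\|y\|+2\,\mathbb E\sup_{y\in Y}\langle G_J,y\rangle.\tag{5}$$
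Taking the unit ball for $Y$ shows that $\mathbb E\max_z\|\sum_{i\in J}z_iv_i\|\le\sqrt\ell+2\sqrt r$ for every $J$.

Now condition on the vectors outside $J$, and let $Y$ be the set of their signed sums. Then $\sup_{Y}\langle G_J,y\rangle=\sum_{i\notin J}|\langle G_J,v_i\rangle|$. By (4), this has unconditional mean at most $\sqrt{\ell r}$. Averaging (5) yields
$$\mathbb E\max_z\Big|\Big\langle\sum_{i\in J}z_iv_i,\sum_{i\notin J}z_iv_i\Big\rangle\Big|\le\ell+4\sqrt{\ell r}.$$
The sum $\sum_{i\ne k}z_iz_k\langle v_i,v_k\rangle$ is four times the average of this inner product over all subsets $J$. The diagonal sum $\sum_i\|v_i\|^2$ has mean $r$. The claim follows. ∎

## D Proofs of the main results

**Proof of Proposition 1.** For a frequency $k$ with one or two nonzero coordinates, put $t(k)=\|k\|^2/|\operatorname{supp}k|\ge1$. By [S, Lemma 3], the even period-two extension $F$ of $m\in\mathcal H_{d,s}$ has only such frequencies, and
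$$\sum_k(1+\pi^2t(k))^s|\widehat F(k)|^2\le1.$$
Group the frequencies that differ only in signs. The same bound then holds for the coefficients of $m$ in the orthonormal functions $\prod_{j\in\operatorname{supp}k}\sqrt2\cos(\pi k_jx_j)$ with $k\ge0$.

List these functions as $\phi_1,\phi_2,\dots$ by increasing $t(k)$. For $x\ge1$, at most $d\sqrt x+2Bx\le4Bx$ of them have $t(k)\le x$. The $h$th therefore has $\bar h/B\le4t(k)\le1+\pi^2t(k)$. This proves (a).

For (b), list the functions $2\cos(\pi px_j)\cos(\pi qx_k)$, with $j<k$ and $p,q\ge1$, by increasing $L=\max\{p,q\}$. The $h$th has $L=\lceil\sqrt{h/B}\,\rceil\le2\sqrt{\bar h/B}$. By [S, proof of Lemma 6, Step 6], its squared component norm is at most $\kappa L^{2s}\le4\kappa(\bar h/B)^s$. ∎

**Proof of Theorem 2.** (a) For each $h$, choose $N_{a,b}(u_h)$ disjoint intervals $I=(a',b']$ as in the definition of $N_{a,b}$. Let $r=\sum_hN_{a,b}(u_h)$ and $\ell=b-a$. For $a<i\le b$, let $v_i\in\mathbb R^r$ have coordinates
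$$(v_i)_{h,I}=|I|^{-1/2}\,\mathbf 1\{i\in I\}\,\phi_h(X_i).$$
These vectors satisfy the hypotheses of Lemma 6.

The $(h,I)$ coordinate of $\sum_iZ_iv_i$ is $|I|^{-1/2}\{S_{b'}(\phi_h)-S_{a'}(\phi_h)\}$. Since $|I|\ge u_h$, its second moment is at most $1/2$. Lemma 6 gives $r/2\le4\ell+16\sqrt{\ell r}$, and so $r\le1100\ell$.

(b) Use Algorithm 1. The candidate $\alpha^{t,j}$ vanishes outside $\{t\}\cup\mathcal C_j$. Both it and its residual
$$e_{t,j}=\sum_{t\le i\le\tau}\alpha_i^{t,j}f(X_i)$$
depend only on $X_t$ and the $X_i$ with $i\in\mathcal C_j$, $i>t$. Given $X_t$, the pairs $(\alpha^{t,j},e_{t,j})$ are therefore independent across $j$.

By Lemma 5 and Markov's inequality, each candidate fails the test in Step 4 with conditional probability at most $8\varepsilon\cdot2^{16}=1/32$. Hence
$$\mathbb E\big[\mathbf 1\{J(t)=j\}\,e_{t,j}^2\big]\le32^{1-j}\,\mathbb Ee_{t,j}^2 .$$
Apply (2) to the vector $(f(X_i)\mathbf 1\{i\le\tau\})_i$, and then use Lemma 5:
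$$\mathbb ES_\tau(f)^2\le288^2\sum_{t\le\tau}\mathbb Ee_{t,J(t)}^2\le C\sum_{j\ge1}32^{1-j}16^j\,\mathcal Q_\tau(f).$$
The series converges. ∎

**Proof of Theorem 1.**

1. *Entropy as a packing integral.* Fix a window $[a,b]$ of length $\ell$, and write $N=N_{a,b}$. For $0<u\le\ell$,
$$N(u)\le\sum_{k:\,a<\tau_k\le b}\min\{g_k/u,1\}\le3N(u).$$
For the first inequality, the gaps in any interval of length at least $u$ contribute at least one. For the second, group the gaps from left to right, closing a group once its length reaches $u$. Each closed group contributes at most two and the remainder at most one. Finally, $N(u)\ge1$.

Integrate against $(u/b)^\theta\,du$ over $B\le u\le\ell$. For the $k$th gap, the range $u\le g_k$ contributes between $0$ and $g_k$. Since $N(u)=0$ for $u>\ell$,
$$\frac{\ell}{3}\Lambda_s(a,b)\le\int_B^\infty N(u)\Big(\frac ub\Big)^\theta du\le\ell\,\{1+\Lambda_s(a,b)\}.\tag{6}$$

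2. *Upper bound: the blocks.* Put $P=e(2+\Lambda_s(T))$. Group the looks by the value of $\lfloor(1-s)\log_2\tau\rfloor$. Let $\beta_1<\beta_2<\cdots$ be the last looks of the groups, and let $\beta_0=0$. We assign the blocks of units $(\beta_{p-1},\beta_p]$ independently given $X$.

In a block ending at $\beta$, use the features $\phi_1,\dots,\phi_\beta$ of Proposition 1, with tolerances
$$u_h=P\beta^{1-s}\bar h^{\,s}\ge h .$$
The windows of the block are windows of $T$. If $\beta<B$, all tolerances exceed $\beta$ and the congestion is zero. Otherwise $u_h\ge B$. For a window in the block, the substitution $u=P\beta^{1-s}x^s$ gives
$$\sum_hN(u_h)\le\int_0^\infty N\big(\max\{B,P\beta^{1-s}x^s\}\big)\,dx=\frac{P^{-1/s}}s\int_0^\infty N(\max\{B,u\})\Big(\frac u\beta\Big)^\theta du.$$
The range $u\le B$ contributes at most $BN(B)\le\ell$ to the last integral. By (6), the whole integral is at most $\ell(2+\Lambda_s(T))$. Since $e^{-1/s}/s\le1$, the congestion is at most one. Use the design of Theorem 2(b) in each block.

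3. *Upper bound: summing the blocks.* Cross terms between blocks vanish, because the signs have conditional mean zero. A feature with $h>\beta$ enters the bound for its block with a factor at most $\beta\le P\beta^{1-s}\bar h^{\,s}$. If $\tau$ lies in block $p$, the grouping gives $\sum_{p'\le p}\beta_{p'}^{1-s}\le4\tau^{1-s}$. Therefore, for $m\in\mathcal H_{d,s}$,
$$\mathbb ES_\tau(m)^2\le C\sum_hm_h^2\min\{\tau,\,4P\tau^{1-s}\bar h^{\,s}\}\le4CP\,\tau\rho_s(\tau),$$
by Proposition 1(a). This is the upper bound.

4. *Lower bound: one window.* Let $\sigma$ be any design, and put $p=\Pi_s(\sigma,T)$. Proposition 1(b) gives
$$\mathbb ES_\tau(\psi_h)^2\le\kappa p\,\tau^{1-s}\bar h^{\,s}\qquad(\tau\in T).\tag{7}$$
Now put $P=\max\{1,8\kappa p\}$. Fix a window with $\ell>B$; the others have zero entropy.

Apply Theorem 2(a) to the features $\psi_h$ with $h\ge B$, with tolerances $u_h=Pb^{1-s}h^s$. Only finitely many have $N(u_h)>0$. With $u_*=Pb^{1-s}B^s$,
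$$1100\,\ell\ge\int_B^\infty N(Pb^{1-s}x^s)\,dx=\frac{P^{-1/s}}s\int_{u_*}^\infty N(u)\Big(\frac ub\Big)^\theta du .$$
For the remaining range, use $N(u)\le\ell/u$ and put $\zeta=(b/B)^{1-s}\ge1$. Then
$$\int_B^{u_*}N(u)\Big(\frac ub\Big)^\theta du\le\ell\Big(\frac{u_*}b\Big)^\theta\log\frac{u_*}B=\ell P^\theta\,\frac{\log P+\log\zeta}\zeta\le\ell P^{\theta}(1+\log P)\le\ell P^{1/s}.$$
By (6), $\Lambda_s(a,b)\le3303P^{1/s}$.

5. *Lower bound: uniformity in $s$.* Step 4 gives $P\ge(1+\Lambda_s(T))^s/3304$. For $s<1$, each integral in Definition 3 is at most $1/\theta$. Hence
$$1+\Lambda_s(T)\le\frac1{1-s},\tag{8}$$
and $(1+\Lambda_s(T))^{1-s}\le(1-s)^{-(1-s)}<2$. Thus $P\ge(1+\Lambda_s(T))/6608$ for all $0<s\le1$. Since $p\ge c$, we also have $P\le Cp$. This completes the proof. ∎

**Proof of Corollary 1.** (a) We have $\Lambda_s(T)\le\Lambda_1(T)\le\log_+(n/B)$. Also, $\Lambda_1(a,b)$ is at most the Shannon entropy of the proportions $g_k/\ell$, which is at most $\log K$. With (8), this gives the upper bound.

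For equal gaps, put $y=\log_+\min\{K,n/B\}$. Then
$$\Lambda_s(0,n)=\int_0^ye^{-\theta x}dx\ge e^{-1}\min\{y,1/\theta\}.$$
Since $1+1/\theta=1/(1-s)$, the lower bound follows.

(b) Write $\gamma=\gamma(T)$. In a window attaining $\gamma$, every gap satisfies $\max\{g_k,B\}\le B\gamma\ell$. Hence $\Lambda_1(T)\ge\log_+(1/(B\gamma))$.

Let $H^*$ be the largest Shannon entropy of the gap proportions in a window. Split a maximizing window into its largest gap and the parts on either side. The chain rule for entropy gives $H^*\le\log3+(1-\gamma)H^*$. Thus $\Lambda_1(T)\le H^*\le(\log3)/\gamma$.

(c) Take a window $[a,b]$, and let $q^i$ be the highest place at which $a$ and $b$ differ. Then $b-a<q^{i+1}$. If $i=0$, every gap is at least $(b-a)/q$.

If $i\ge1$, consider the integers that agree with $a$ in the places $q^i$ and above, and have digit $q-1$ in the place $q^{i-1}$. These $q^{i-1}$ consecutive integers lie between $a$ and $b$, and none is a look. So $\gamma(T)\ge q^{-2}$, and $\Lambda_s(T)\le\Lambda_1(T)\le q^2\log3$. ∎

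**Proof of Theorem 3.** Put $y(x)=\log(en_0/x)$ and $P_s=\min\{y(B),1/(1-s)\}$. The function $xy(x)$ increases on $(0,n_0]$, and
$$\int_B^{n_0}\frac{dx}{x\,y(x)}=\log y(B).\tag{9}$$

1. *Known smoothness.* We claim that $\Pi_s^*(T)\asymp P_s$. The upper bound follows from Corollary 1(a). For $s\le1/2$, the lower bound holds because $P_s\le2$. For $s>1/2$ we have $\theta<1$, and
$$\Lambda_s(n_0,2n_0)=2^{-\theta}\int_0^{y(B)-1}e^{-\theta x}dx\ge\frac{P_s-1}{2e}.$$
Theorem 1 gives the claim.

2. *Upper bound.* Put $Q=1+\log y(B)$ and $u_h=Q\,\bar h\,y(\bar h)$ for $h\le n_0$. These tolerances are nondecreasing and satisfy $u_h\ge h$. By (9), $\Gamma(T,u)\le\sum_h1/u_h\le1$. Take the design of Theorem 2(b) for $\phi_1,\dots,\phi_{n_0}$. It does not depend on $s$.

The inequalities $y(\bar h)\le y(B)$ and $\log x\le x^{1-s}/(1-s)$ give
$$u_h\le eQP_s\,n_0^{1-s}\bar h^{\,s}.$$
For $h>n_0$, every look satisfies $\tau\le2n_0^{1-s}h^s$. By Proposition 1(a), $\mathbb ES_\tau(m)^2\le CQP_s\,\tau\rho_s(\tau)$ for all $s$, all $m\in\mathcal H_{d,s}$ and all $\tau\in T$. Step 1 now gives the upper bound.

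3. *Lower bound.* Suppose $\Pi_s(\sigma,T)\le Q'\,\Pi_s^*(T)$ for all $s$. Necessarily $Q'\ge1$. For each $h$ with $B\le h\le n_0$, use (7) at $s=1-1/(2y(h))$. At this value, $P_s\le2y(h)$ and $(2n_0/h)^{1-s}\le\sqrt e$. Hence, for an absolute constant $C_*\ge1$,
$$\mathbb ES_\tau(\psi_h)^2\le u_h/8\quad(\tau\in T),\qquad u_h:=C_*Q'\,h\,y(h).$$
For $u\ge1$ we have $N_{n_0,2n_0}(u)\ge n_0/(2u)-1$. Theorem 2(a) therefore gives $\sum_{h=B}^{n_0}1/u_h\le2202$. By (9), $Q'\ge c\log y(B)$. Together with $Q'\ge1$, this is the lower bound. ∎

## References

[S] Manuscript on the finite-sample minimax excess variance of Horvitz–Thompson estimation over pooled main-and-pair-effect Sobolev classes. The copy consulted shows no title or authors.

Aden-Ali, I. (2026). Optimal online discrepancy minimization in linear time. arXiv:2607.04388.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

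Carleson, L. (1952). Sets of uniqueness for functions regular in the unit circle. *Acta Mathematica* 87.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data. *Annals of Mathematics* 158.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Guo, S., Fang, E. X. and Lu, J. (2026). Vector balancing via directional total variation. arXiv:2609.11189.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *Journal of the American Statistical Association* 119.

John, F. and Nirenberg, L. (1961). On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics* 14.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society, Series B* 80.

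Karingula, S. R. and Lovett, S. (2026). An elementary proof of the Komlós conjecture. arXiv:2609.20979.

Kulkarni, J., Reis, V. and Rothvoss, T. (2024). Optimal online discrepancy minimization. *Proceedings of STOC 2024*.

Owen, A. B. (2016). A constraint on extensible quadrature rules. *Numerische Mathematik* 132.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1.

Smirnov, G. and Vershynin, R. (2026). Discrepancy and Fisher information. arXiv:2605.13107.

Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

Tomo, Y. and Tamano, S. (2026). The cost of interim balance in accidental bias. arXiv:2612.43645.

Vasin, A. V. (2026). Carleson families of cubes related to porous sets. arXiv:2604.06964.
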